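\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\pn}{\partial_{\bf n}}
\newcommand{\HH}{\mathbb H}
\newcommand{\cV}{{\cal V}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cA}{{\cal A}}
\newcommand{\uad}{{\cal U}_{\rm ad}}
\newcommand{\Hp}{{\cal H}_{\rm par}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\oO}{\overline\Omega}
\newcommand{\oQ}{\overline Q}

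\begin{document}
\title{Strict complementarity in the bulk and a sharper optimality system for a nonstandard Cahn--Hilliard system with dynamic boundary condition and double obstacle inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
{\small {\bf Key words:} optimal control; parabolic obstacle problems; strict complementarity;\\ unique continuation; dynamic boundary conditions; optimality conditions.}
\end{center}

\begin{abstract}
\noindent
We consider the boundary control problem of Colli and Sprekels for Podio-Guidugli's phase separation model in a smooth three-dimensional domain. The potentials are of double obstacle type, the boundary condition is dynamic, and the initial order parameter lies strictly between the obstacles. Without any nondegeneracy hypothesis, we prove that strict complementarity holds in the bulk for every control: the contact points at which the driving force vanishes form a set of parabolic Hausdorff dimension at most two, and the free boundary is a Lebesgue null set. This sharpens the first-order conditions obtained by the deep quench limit. For every local minimizer, the adjoint of the order parameter vanishes almost everywhere on the \emph{whole} bulk contact set, and the multiplier is a Radon measure carried by the contact set. In the bulk, it is the sum of an explicit density and a singular part carried by the nondegenerate free boundary points. The adjoint variables are determined by the restriction of the multiplier to the thin part of the contact set and to the final time. If the thin part is negligible in the sense of Hausdorff measures and the pure phases do not jump at the final time, then the adjoint variables are unique and the reduced cost is differentiable.
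\end{abstract}

\section{Introduction}

Fix $T>0$ and a bounded connected open set $\Omega\subset\mathbb R^3$ with smooth boundary $\Gamma$, and put $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. The symbols $\pn$, $\nabla_\Gamma$ and $\Delta_\Gamma$ stand for the outer normal derivative, the surface gradient and the Laplace--Beltrami operator. Our subject is the following problem, posed in \cite{CS}.

\medskip\noindent
$({\cal P}_0)$\quad Minimize
\begin{align}
{\cal J}:={}&\frac{\beta_1}2\|\mu-\hat\mu_Q\|^2_{L^2(Q)}+\frac{\beta_2}2\|\rho-\hat\rho_Q\|^2_{L^2(Q)}+\frac{\beta_3}2\|\rho_\Gamma-\hat\rho_\Sigma\|^2_{L^2(\Sigma)}\nonumber\\
&+\frac{\beta_4}2\|\rho(T)-\hat\rho_\Omega\|^2_{L^2(\Omega)}+\frac{\beta_5}2\|\rho_\Gamma(T)-\hat\rho_\Gamma\|^2_{L^2(\Gamma)}+\frac{\beta_6}2\|u\|^2_{L^2(\Sigma)}\label{cost}
\end{align}
among the controls $u$ in a convex set $\uad\subset\cX:=H^1(0,T;L^2(\Gamma))\cap L^\infty(\Sigma)$, where
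\begin{align}
&(1+2g(\rho))\mu_t+\mu g'(\rho)\rho_t-\Delta\mu=0\quad\text{in }Q,\qquad \pn\mu=0\quad\text{on }\Sigma,\label{s1}\\
&\rho_t-\Delta\rho+\xi+\pi(\rho)=\mu g'(\rho)\quad\text{in }Q,\label{s2}\\
&\pn\rho+\partial_t\rho_\Gamma-\Delta_\Gamma\rho_\Gamma+\xi_\Gamma+\pi_\Gamma(\rho_\Gamma)=u,\quad\rho_\Gamma=\rho_{|\Sigma}\quad\text{on }\Sigma,\label{s3}\\
&\xi\in\partial I_{[-1,1]}(\rho)\quad\text{in }Q,\qquad\xi_\Gamma\in\partial I_{[-1,1]}(\rho_\Gamma)\quad\text{on }\Sigma,\label{s4}\\
&\mu(0)=\mu_0,\qquad\rho(0)=\rho_0,\qquad\rho_\Gamma(0)=\rho_{0|\Gamma}.\label{s5}
\end{align}

The model goes back to Podio-Guidugli \cite{PG}. The unknown $\mu\ge0$ is a chemical potential, $\rho$ is an order parameter, and $I_{[-1,1]}$ is the indicator function of $[-1,1]$. The pure phases occupy the \emph{contact set}
\[
\cC:=\{z\in\oQ:\ |\rho(z)|=1\}.
\]
Well-posedness was studied in \cite{CGPS} for Neumann conditions and in \cite{CGS1} for the dynamic condition \eqref{s3}. The control problem with logarithmic potentials was treated in \cite{CGS2}.

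Colli and Sprekels \cite{CS} derived necessary conditions for $({\cal P}_0)$ by the deep quench method of \cite{CFS}. One replaces \eqref{s4} by
\begin{equation}\label{quench}
\xi=\varphi(\alpha)h'(\rho),\quad\xi_\Gamma=\varphi(\alpha)h'(\rho_\Gamma),\qquad h(r):=(1-r)\ln(1-r)+(1+r)\ln(1+r),
\end{equation}
where $\varphi$ is continuous and positive on $(0,1]$ with $\varphi(0+)=0$, and lets $\alpha\searrow0$. Their main result, \cite[Thm.~4.2]{CS}, concerns global minimizers that satisfy a compatibility condition at $t=T$. It yields adjoint variables $p,q$ and a multiplier $\lambda$ in the dual of a parabolic energy space, but no relation between these limits and $\cC$. The authors expect $\lambda$ to be concentrated on $\cC$ and state that they cannot prove it. They also leave the uniqueness of $(p,q,\lambda)$ open \cite[Rem.~4.3]{CS}. Later deep quench results, such as \cite[Thm.~5.1]{CGSS}, have the same form.

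More is known for other obstacle problems. Measure multipliers and the relation $\xi q=0$ are classical for scalar parabolic inequalities \cite{Ba2,Fr2}, and conditions of C-stationarity type were obtained for a Cahn--Hilliard system in \cite{HW}. Strong stationarity is available for unconstrained distributed controls \cite{MP,Ch}, and directional differentiability for the scalar bilateral parabolic problem was proved in \cite{BC}. The central difficulty in this theory is the \emph{biactive set}, on which the constraint is active and $\xi=0$. There the relation $\xi q=0$ says nothing. Strict complementarity, which excludes this set, usually has to be assumed; see \cite{RW} for its role in the elliptic case.

We show that for \eqref{s1}--\eqref{s5} it need not be assumed in the bulk. Under the hypotheses of \cite{CS}, and without the compatibility condition, we prove the following.
\begin{itemize}
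\item[(i)] For \emph{every} $u\in\cX$, the set $\cD$ of points of $\cC\cap Q$ at which the driving force $\mu g'(\rho)-\pi(\rho)$ vanishes has parabolic Hausdorff dimension at most $2$, whereas $Q$ has dimension $5$. Such points occur only at a set of times of dimension at most $2/3$. The free boundary $\cF:=Q\cap\partial\cC$ is a Lebesgue null set (Theorem \ref{T3}).
\item[(ii)] For every local minimizer, the optimality system holds with $q=0$ a.e.\ on all of $\cC\cap Q$. The multiplier is a Radon measure supported in $\cC$ and obeys a sign condition. In $Q$, it is the sum of an explicit density and a singular measure carried by $\cF\setminus\cD$ (Theorem \ref{T4}).
\item[(iii)] The triple $(p,q,\lambda)$ is determined by the restriction of $\lambda$ to the thin part of $\cC$ and to $\{t=T\}$ (Theorem \ref{T5}). Under an additional geometric hypothesis on the contact set, the triple is unique, the whole sequence of deep quench adjoints converges, and the reduced cost is differentiable (Corollary \ref{C5}).
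\end{itemize}
Statement (i) concerns the bulk only, since on $\Sigma$ the control itself enters the driving force. The identity $q=0$ in (ii) holds almost everywhere; we do not claim strong stationarity in the sense of capacity.

To our knowledge, (i) is new. The regularity theory of parabolic obstacle problems \cite{CPS,LM} assumes a nonvanishing force. In the elliptic case, the contact set is known to avoid the simple zeros of the force \cite[Ch.~2]{Fr1}, and forces with a prescribed degeneracy were studied in \cite{Ye}. Here the force is an unknown and may change sign, so we must first exclude zeros of infinite order. The scalar unique continuation theorems (see \cite{Po}) do not apply directly, because the two equations have different diffusivities in general and are coupled through $\rho_t$. We use the signs of $1-\rho$ and $\xi$ instead, and obtain an $L^1$ inequality of Carleman type from one explicit test function. The dimension bound then follows the approach to nodal sets of \cite{AV,HL}. The measure bound and the relation $\xi q=0$ in (ii) are obtained by the classical arguments of \cite{Ba2,Fr2}, and the adapted cost functional is Barbu's \cite{Ba1}.

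Section~2 lists the assumptions and the results that we quote. Section~3 proves (i), Section~4 derives the optimality system, and Section~5 deals with uniqueness.

For $z=(x,t)$ we use the parabolic norm $\|z\|:=\max\{|x|,|t|^{1/2}\}$ and the cylinders
\[
U_r(z):=B_r(x)\times(t-r^2,t+r^2),\qquad U_r^+(z):=B_r(x)\times(t,t+r^2),\qquad U_r:=U_r(0).
\]
The Hausdorff measures for this metric are denoted by $\Hp^s$. In degrees of polynomials and orders of derivatives, $t$ counts twice. The constant $C$ may change from line to line.

\section{General assumptions and state equations}

Let $H:=L^2(\Omega)$, $V:=H^1(\Omega)$ and $W:=\{v\in H^2(\Omega):\pn v=0\}$. Let $m$ be the sum of the Lebesgue measure on $\Omega$ and the surface measure on $\Gamma$, and let $M:=m\otimes{\rm d}t$ on $\oQ$. We regard a pair such as $(\xi,\xi_\Gamma)$ as a single function, again called $\xi$, and set
\[
\HH:=L^2(\oO,m),\qquad\cV:=\{v\in V:\ v_{|\Gamma}\in H^1(\Gamma)\}.
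\]
For $v\in\cV$, the symbol $Dv$ means $\nabla v$ in $\Omega$ and $\nabla_\Gamma v_{|\Gamma}$ on $\Gamma$. The space $\cV$ embeds continuously in $L^6(m)$ and compactly in $\HH$, and $C^\infty(\oO)$ is dense in $\cV$.

The following hypotheses, taken from \cite{CS}, are in force throughout.
\begin{itemize}
\item[(A1)] $\mu_0\in W$, $\mu_0\ge0$, $\rho_0\in H^2(\Omega)$, $\rho_{0|\Gamma}\in H^2(\Gamma)$, and $\max_{\oO}|\rho_0|<1$.
\item[(A2)] $\pi,\pi_\Gamma\in C^2[-1,1]$, and $g\in C^3[-1,1]$ is nonnegative and concave.
\item[(A3)] $\uad=\{u\in\cX:\ u_*\le u\le u^*,\ \|u\|_\cX\le R_0\}\ne\emptyset$, where $u_*,u^*\in L^\infty(\Sigma)$ and $R_0>0$.
\item[(A4)] The weights $\beta_i$ are nonnegative, and the targets in \eqref{cost} are square integrable.
\end{itemize}

We quote two known results.

\begin{theorem}[{\cite{CGS1}, \cite[Thm.~2.1]{CS}}]\label{T21}
For each $u\in\cX$, the system \eqref{s1}--\eqref{s5} has a unique solution with $\mu\ge0$, $\xi\in L^\infty(0,T;\HH)$ and
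\begin{align}
&\mu\in H^1(0,T;L^6(\Omega))\cap W^{1,s}(0,T;H)\cap L^s(0,T;W)\quad\text{for all }s<\infty,\label{regmu}\\
&\rho\in W^{1,\infty}(0,T;\HH)\cap H^1(0,T;\cV)\cap L^\infty(0,T;H^2(\Omega)),\quad\rho_\Gamma\in L^\infty(0,T;H^2(\Gamma)).\label{regrho}
\end{align}
\end{theorem}

In particular, $\mu$ and $\rho$ are continuous on $\oQ$. Hence $\cC$ is compact, and by (A1) it does not meet $\{t=0\}$. We write $J_0(u)$ for the value of \eqref{cost} at this solution. For $\alpha\in(0,1]$, we write $J_\alpha(u)$ for its value when \eqref{s4} is replaced by \eqref{quench}. For a given state we put
\[
\kappa:=\varphi(\alpha)h''(\rho)\quad\text{if }\alpha>0,\qquad
c:=\begin{cases}\pi'(\rho)-\mu g''(\rho)&\text{in }Q,\\ \pi_\Gamma'(\rho)&\text{on }\Sigma.\end{cases}
\]

\begin{theorem}\label{T22}
{\rm(a) \cite[Sects.~2--4]{CGS2}} For $\alpha\in(0,1]$ and $u\in\cX$, the system with \eqref{quench} has a unique solution satisfying \eqref{regmu}, \eqref{regrho} and $\max_{\oQ}|\rho|<1$. The functional $J_\alpha$ is weakly-star sequentially lower semicontinuous on $\cX$. The map $u\mapsto(\mu,\rho)$ is Fr\'echet differentiable from $\cX$ into $L^2(Q)\times C^0([0,T];\HH)$. Its derivative in the direction $k$ is the solution
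\[
(\dot\mu,\dot\rho)\in\big(H^1(0,T;H)\cap L^2(0,T;W)\big)\times\big(H^1(0,T;\HH)\cap L^2(0,T;\cV)\big),
\]
with zero initial values, of
\begin{align}
&(1+2g(\rho))\dot\mu_t+g'(\rho)\rho_t\dot\mu-\Delta\dot\mu=-\big(2g'(\rho)\mu_t+\mu g''(\rho)\rho_t\big)\dot\rho-\mu g'(\rho)\dot\rho_t,\label{lin1}\\
&\int\big(\dot\rho_t\eta+D\dot\rho\cdot D\eta+(\kappa+c)\dot\rho\eta\big)\dd m=\int_\Omega g'(\rho)\dot\mu\eta+\int_\Gamma k\eta\quad\forall\,\eta\in\cV.\label{lin2}
\end{align}

{\rm(b) \cite[Prop.~2.3 and Thm.~3.1]{CS}} For $\alpha\in(0,1]$ and $u$ in a bounded subset of $\cX$, the triples $(\mu,\rho,\xi)$ are uniformly bounded in
\[
\big(H^1(0,T;H)\cap L^\infty(Q)\big)\times H^1(0,T;\cV)\times L^\infty(0,T;\HH).
\]
If $\alpha_n\searrow0$ and $u_n\to u$ weakly-star in $\cX$, then the states converge weakly-star in this space to the solution of \eqref{s1}--\eqref{s5} for $u$. Moreover, $\mu^n\to\mu$ in $C^0([0,T];H)$ and $\rho^n\to\rho$ in $C^0(\oQ)$. Consequently, $J_0(u)\le\liminf J_{\alpha_n}(u_n)$ and $J_{\alpha_n}(u)\to J_0(u)$.
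\end{theorem}

The convergence in (b) is stated in \cite{CS} for controls in $\uad$. This is no restriction, since every closed ball about the origin of $\cX$ has the form (A3).

\section{Strict complementarity in the bulk}

In this section $u\in\cX$ is arbitrary, and $(\mu,\rho,\xi)$ solves \eqref{s1}--\eqref{s5}. We set
\[
f:=\mu g'(\rho)-\pi(\rho),\qquad\cD:=\{z\in\cC\cap Q:\ f(z)=0\},\qquad\cF:=Q\cap\partial\cC .
\]

\begin{theorem}\label{T3}
Let {\rm(A1)} and {\rm(A2)} hold, and let $u\in\cX$.
\begin{itemize}
\item[\rm(i)] The set $\cD$ has $\sigma$-finite $\Hp^2$ measure, and its projection on the time axis has Hausdorff dimension at most $2/3$. If $g(1)=0$, then $\cD\cap\{\rho=1\}$ is empty, and likewise with $-1$ in place of $1$.
\item[\rm(ii)] We have $\rho f>0$ at every point of $(\cC\cap Q)\setminus\cD$, and $\xi\ne0$ a.e.\ in $\cC\cap Q$.
\item[\rm(iii)] The set $\cF$ has Lebesgue measure zero.
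\end{itemize}
\end{theorem}

We begin with some reductions. Since $\rho_t=\Delta\rho=0$ a.e.\ in $\cC\cap Q$, we have
\begin{equation}\label{xif}
\xi=f\chi_\cC\quad\text{a.e.\ in }Q.
\end{equation}
Thus $\rho_t-\Delta\rho$ is bounded. We apply the interior $L^p$ theory \cite[Ch.~VII]{Li} first to \eqref{s2} and then to \eqref{s1}, whose leading coefficient is continuous. This gives $\rho,\mu\in W^{2,1}_{6,\rm loc}(Q)$.

The substitution $(\rho,g(r),\pi(r))\mapsto(-\rho,g(-r),-\pi(-r))$ exchanges the two obstacles, so it suffices to study the upper one. Put
\[
w:=1-\rho,\qquad v:=g'(1)\mu-\pi(1),\qquad y:=g'(1)\big(g(\rho)-g(1)\big),\qquad a:=1+2g(1)\ge1.
\]
There is a constant $C_0$ with $|f-v|\le C_0w$, $|y|\le C_0w$ and $|y_t|\le C_0|w_t|$. In the open set $O:=\{z\in Q:\rho(z)>-1\}$ we have $w_t-\Delta w=\xi-f$ and $\xi\ge0$. Hence, by \eqref{xif} and \eqref{s1}, the following relations hold a.e.\ in $O$:
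\begin{align}
&w_t-\Delta w+v+C_0w\ge0,\label{w1}\\
&|w_t-\Delta w|\le|v|+C_0w,\label{w2}\\
&av_t-\Delta v=-(\mu y)_t-\mu_ty.\label{v1}
\end{align}
Call $z_0\in Q$ \emph{flat} if $w(z)+|v(z)|=O(\|z-z_0\|^k)$ as $z\to z_0$, for every $k$.

\begin{lemma}\label{L1}
There is no flat point.
\end{lemma}

\begin{proof}
Write $L_b:=b\,\partial_t+\Delta$.

\smallskip\noindent{\sc Step 1: a weight.} For $-1\le t<0$ and $N\ge1$, let
\[
\tau:=-t,\qquad\sigma:=\Big(1-\frac{|x|^2}\tau\Big)_+,\qquad\zeta_0:=\tau^{-N}\sigma^5,\qquad\omega:=\Big(\frac{N+\sigma^{-2}}\tau\Big)^{1/2}\ge\sqrt N .
\]
Products with $\zeta_0$ are taken to be zero where $\sigma=0$. The function $\zeta_0$ is of class $C^4$. A derivative $\partial_x^\gamma\partial_t^j\zeta_0$ is a sum of bounded multiples of $\tau^{-|\gamma|/2-j}N^i\sigma^{-l}\zeta_0$ with $i\le j$ and $l\le|\gamma|+j-i$. Therefore
\begin{equation}\label{z1}
|\partial_x^\gamma\partial_t^j\zeta_0|\le C\omega^{|\gamma|+2j}\zeta_0\qquad\text{for }|\gamma|+2j\le4 .
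\end{equation}
In this proof, no constant depends on $N$. For $k\ge3$, one computes
\[
L_b(\tau^{-N}\sigma^k)=\tau^{-N-1}\big(b(N+k)\sigma^k-k(b+4k+2)\sigma^{k-1}+4k(k-1)\sigma^{k-2}\big).
\]
Using this formula once and then twice, we find
\begin{align*}
L_a\zeta_0&\ge\tau^{-N-1}\big(N\sigma^5+\sigma^3-C\sigma^4\big),\\
L_1L_a\zeta_0&\ge\tau^{-N-2}\big(N^2\sigma^5+2N\sigma^3+\sigma-C(N\sigma^4+\sigma^2)\big).
\end{align*}
Now $2\sigma^4\le N^{-1/2}(N\sigma^5+\sigma^3)$ and $2\sigma^2\le N^{-1/2}(N\sigma^3+\sigma)$. Hence, for large $N$,
\begin{equation}\label{z2}
L_a\zeta_0\ge\tfrac12\omega^2\zeta_0,\qquad L_1L_a\zeta_0\ge\tfrac12\omega^4\zeta_0 .
\end{equation}

\smallskip\noindent{\sc Step 2: a correction for the unbounded coefficient $\mu_t$.} Suppose that $(x_0,t_0)$ is flat. By (A1),
\[
K:=\{(x_0,t):\ 0\le t\le t_0,\ \rho(x_0,t)=1\}
\]
is a compact subset of $O$. Take $\chi\in C_c^\infty(O)$ with $\chi=1$ near $K$. By means of backward heat potentials, solve $L_1\Theta_1=\chi|\mu_t|$ and then $L_a\Theta_0=\chi\Theta_1$. The derivatives of $\Theta_0$ of order at most $2$ belong to $W^{2,1}_{6,\rm loc}$. Since $6>5$, those of order at most $3$ are continuous. Near $K$ we have $L_1L_a\Theta_0=|\mu_t|$.

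Let $z_1\in K$ be any flat point, and move it to the origin. Put $\Theta:=1+2C_0(\Theta_0-\Theta_0(z_1))$. By uniform continuity, there is $\delta\in(0,1]$, \emph{independent of $z_1$}, such that the paraboloid $\Pi:=\{|x|^2\le\tau\le\delta\}$ lies in the interior of $\{\chi=1\}$ and $1/2\le\Theta\le2$ on $\Pi$. For $-\delta\le t<0$, define
\[
\zeta:=\Theta\zeta_0,\qquad\psi:=L_a\zeta .
\]
Leibniz' rule and \eqref{z1} give $|\psi|+|\zeta_t|\le C\omega^2\zeta_0$ and
\[
|\psi-\Theta L_a\zeta_0|\le C\omega\zeta_0,\qquad\big|L_1\psi-\Theta L_1L_a\zeta_0-2C_0|\mu_t|\zeta_0\big|\le C\omega^3\zeta_0 .
\]
Since $\omega\ge\sqrt N$ and $\zeta\le2\zeta_0$, it follows from \eqref{z2} that, for large $N$,
\begin{equation}\label{z3}
\psi\ge0,\qquad L_1\psi-C_0\big(\psi+\mu|\zeta_t|+|\mu_t|\zeta\big)\ge\tfrac18\omega^4\zeta_0 .
\end{equation}

\smallskip\noindent{\sc Step 3: propagation into the past.} The function
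\[
E(t):=\int\big(w\psi+(av+\mu y)\zeta\big)\dd x
\]
is locally absolutely continuous on $[-\delta,0)$. Integrating by parts in space and using \eqref{v1}, then \eqref{w1} and \eqref{z3}, we obtain
\[
E'=\int\Big((w_t-\Delta w+v)\psi+wL_1\psi+y(\mu\zeta_t-\mu_t\zeta)\Big)\dd x\ge\frac{N^2}8\int w\zeta_0\dd x .
\]
By flatness, $E(t)\to0$ as $t\nearrow0$, for each fixed $N$. Moreover, $|E(-\delta)|\le CN\delta^{-N}$. Consequently,
\[
\int_\Pi w\sigma^5\le\delta^N\int_\Pi w\zeta_0\le\frac CN .
\]
Letting $N\to\infty$ shows that $w=0$ in $\Pi$.

Now \eqref{w1} and \eqref{v1} give $v\ge0$ and $av_t=\Delta v$ in $\Pi$. The nonnegative function $a\int v\zeta_0\dd x$ has derivative $\int vL_a\zeta_0\dd x\ge0$ and tends to zero as $t\nearrow0$. Hence $v=0$ in $\Pi$ as well.

In particular, $z_1-(0,\delta/2)$ is a flat point of $K$. By induction, $(x_0,t_0-n\delta/2)\in K$ for all $n\in\mathbb N$, which is absurd.
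\end{proof}

The next lemma is a standard pointwise Schauder estimate; see \cite{AV,Han}. We include the short proof. Put $[\phi]_r:=(r^{-5}\int_{U_r}|\phi|^6)^{1/6}$.

\begin{lemma}\label{L2}
Let $b>0$, and let $\theta>0$ not be an integer. Suppose that $\phi\in W^{2,1}_6(U_{r_0})$ and $[b\phi_t-\Delta\phi]_r=O(r^{\theta-2})$. Then there is a polynomial $P$ of degree less than $\theta$, with $bP_t=\Delta P$, such that
\[
\sup_{U_r}|\phi-P|+r^2[\partial_t(\phi-P)]_r=O(r^\theta).
\]
\end{lemma}

\begin{proof}
Let $d:=\lfloor\theta\rfloor$ and $r_k:=2^{-k}r_0$. Let $\phi_k$ be the potential, for the operator $b\partial_t-\Delta$, of the restriction of $b\phi_t-\Delta\phi$ to $U_{r_k}\setminus U_{r_{k+1}}$. By H\"older's inequality, $|\phi_k|\le Cr_k^\theta$. Since $\phi_k$ solves the homogeneous equation in $U_{r_{k+1}}$, its Taylor polynomial $P_k$ of degree $d$ at $0$ solves it too, and
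\[
|\phi_k-P_k|(z)\le Cr_k^\theta\min\big\{(\|z\|/r_k)^{d+1},(\|z\|/r_k)^d\big\}.
\]
As $d<\theta<d+1$, the series $\sum_k(\phi_k-P_k)$ converges uniformly in $U_{r_0}$, and its sum is $O(\|z\|^\theta)$. The difference between $\phi$ and this sum solves the homogeneous equation. Let $P$ be its Taylor polynomial of degree $d$. Then $\phi-P=O(\|z\|^\theta)$, and the interior $L^6$ estimate gives the bound for the time derivative.
\end{proof}

\begin{lemma}\label{L3}
Let $z_0\in\cD$ with $\rho(z_0)=1$. Then there is a homogeneous polynomial $P=P_{z_0}$ of some degree $d\ge1$ such that
\[
v(z_0+z)=P(z)+O(\|z\|^{d+1}),\qquad aP_t=\Delta P,\qquad(a-1)P_t\not\equiv0 .
\]
\end{lemma}

\begin{proof}
Take $z_0=0$, so that $w(0)=v(0)=0$. Suppose that $v=O(\|z\|^d)$ for an integer $d\ge0$; this is true for $d=0$.

If $w=O(\|z\|^k)$ with an integer $0\le k\le d$, then by \eqref{w2} we may apply Lemma \ref{L2} to $w$ with $\theta=k+3/2$. The resulting polynomial vanishes. Otherwise its lowest nonzero homogeneous part would be a nonnegative caloric polynomial vanishing at the origin, against the strong maximum principle. By induction on $k$,
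\begin{equation}\label{wsmall}
w=O(\|z\|^{d+3/2}),\qquad[w_t]_r=O(r^{d-1/2}).
\end{equation}
Since $[\mu_t]_r\le Cr^{-5/6}$, equation \eqref{v1} yields $[av_t-\Delta v]_r=O(r^{d-1/2})$. By Lemma \ref{L2}, $v=P+O(\|z\|^{d+1})$, where $P$ is homogeneous of degree $d$ and $aP_t=\Delta P$. If $P=0$, we repeat the argument with $d+1$. By Lemma \ref{L1} and \eqref{wsmall}, the process stops at some $P\ne0$, and $d\ge1$ because $v(0)=0$.

Assume that $(a-1)P_t\equiv0$. Then $P_t=\Delta P$. Let $G$ be the backward heat kernel with pole at the origin, so that
\begin{equation}\label{mean}
\int_{\mathbb R^3}P\,G\dd x=P(0)=0\qquad\text{for all }t<0 .
\end{equation}
Take a cutoff $\chi(x)\ge0$ of small support which equals $1$ near $0$, and put $I(t):=\int w\chi G\dd x$. Then $I(0-)=0$. All terms produced by the cutoff are exponentially small as $t\nearrow0$. Hence \eqref{w1}, \eqref{wsmall} and \eqref{mean} give $I'(t)\ge-C|t|^{(d+1)/2}$, and so $I(t)\le C|t|^{(d+3)/2}$.

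It follows that the nonnegative functions $r^{-d-2}w(rx,r^2t)$ tend to zero in $L^1_{\rm loc}(\{t<0\})$ as $r\searrow0$. Rescaling \eqref{w1} and passing to the limit in distributions, we obtain $P\ge0$ for $t<0$. By \eqref{mean}, $P=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(i) If $g(1)=0$, then $a=1$, and Lemma \ref{L3} shows that $\cD\cap\{\rho=1\}=\emptyset$.

In general, write $|P|_*:=\sup_{U_1}|P|$. By Lemma \ref{L3}, the set $\cD\cap\{\rho=1\}$ is the countable union of the sets $E_{d,j}$ of those of its points $z$ for which $P_z$ has degree $d$, $U_{1/j}(z)\subset Q$, and
\[
|\partial_tP_z|_*\ge1/j,\qquad|v(z+z')-P_z(z')|\le j\|z'\|^{d+1}\quad\text{for }\|z'\|<1/j .
\]
Fix $d$ and $j$. Let $z,z'\in E_{d,j}$ with $0<r:=\|z'-z\|<1/(2j)$, and write $z'-z=(re,r^2e_0)$. Comparing the two expansions of $v$ on $U_r(z')$, we get
\[
|P_z(\,\cdot+(e,e_0))-P_{z'}|_*\le Cr .
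\]
The same bound holds for each homogeneous component. The components of degrees $d$, $d-1$ and $d-2$ give
\[
|P_z-P_{z'}|_*+|e\cdot\nabla P_z|_*+\big|e_0\,\partial_tP_z+\tfrac12(e\cdot\nabla)^2P_z\big|_*\le Cr .
\]
Hence $|e_0\,\partial_tP_z|_*\le Cr$, and therefore $|e_0|\le Cr$. This means that
\begin{equation}\label{cubic}
|t'-t|\le C\|z'-z\|^3 ,
\end{equation}
and it implies that $|e|=1$ for small $r$.

Fix $z_*\in E_{d,j}$. As $\Delta P_{z_*}=a\,\partial_tP_{z_*}\not\equiv0$, the gradient $\nabla P_{z_*}$ takes a nonzero value in $U_1$; let $\nu$ be its direction. Then
\[
|e\cdot\nu|\le C|e\cdot\nabla P_{z_*}|_*\le C(r+\|z-z_*\|).
\]
So $|e\cdot\nu|\le1/2$ when $z$ and $z'$ are close to $z_*$. Near $z_*$, the set $E_{d,j}$ is therefore the image of a bounded subset of the plane $\nu^\perp\subset\mathbb R^3$ under a map that is Lipschitz for the parabolic metric. This piece has finite $\Hp^2$ measure. By \eqref{cubic}, its projection on the time axis has finite $2/3$-dimensional Hausdorff measure. Countably many such pieces cover $E_{d,j}$.

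(ii) If $w(z_0)=0$ and $f(z_0)<0$, then $w_t-\Delta w\ge-f$ is bounded below by a positive constant near $z_0$. As $w\ge0$, the comparison principle gives $w(z_0)>0$, which is false. This proves the first claim. The second follows from \eqref{xif}, because $\cD$ is a Lebesgue null set by (i).

(iii) We use the usual nondegeneracy argument (cf.\ \cite{CPS}). By (i), (ii) and Lebesgue's density theorem for the cylinders $U_r$, it suffices to show that a density point $z_0$ of $\cC$ with $w(z_0)=0$ and $f(z_0)>0$ is interior to $\cC$. Take $z_0=0$.

By \eqref{xif}, $[w_t-\Delta w]_r\to0$. So in $U_r$ the function $w$ differs by $o(r^2)$ from a nonnegative caloric function. For small $r$, the set $\cC$ meets $B_{r/2}\times(r^2/2,3r^2/4)$. Harnack's inequality thus gives $\sup_{U_{r/2}}w=o(r^2)$.

Let $r$ be so small that $f\ge f_0:=f(0)/2$ in $U_{2r}\subset O$, and suppose that $w(x_1,t_1)>0$ for some $(x_1,t_1)\in U_r$. The function
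\[
w-\tfrac{f_0}7\big(|x-x_1|^2+t_1-t\big)
\]
is subcaloric in $\{w>0\}\cap(B_r(x_1)\times(t_1-r^2,t_1])$. It is positive at $(x_1,t_1)$ and nonpositive where $w=0$. By the maximum principle, $\sup_{U_{2r}}w\ge f_0r^2/7$. This is impossible for small $r$, so $w=0$ in $U_r$.
\end{proof}

\section{The optimality system}

We use the spaces
\[
\cY:=H^1(0,T;H)\cap C^0([0,T];V)\cap L^2(0,T;W),\qquad\cZ:=L^\infty(0,T;\HH)\cap L^2(0,T;\cV).
\]
Given a state $(\mu,\rho)$ and $(p,q)\in\cY\times\cZ$, we define
\begin{align*}
R&:=\begin{cases}-cq+g'(\rho)(\mu p_t-\mu_tp)+\beta_2(\rho-\hat\rho_Q)&\text{in }Q,\\-cq+\beta_3(\rho-\hat\rho_\Sigma)&\text{on }\Sigma,\end{cases}\\
q_T&:=\begin{cases}\beta_4(\rho(T)-\hat\rho_\Omega)&\text{in }\Omega,\\\beta_5(\rho(T)-\hat\rho_\Gamma)&\text{on }\Gamma.\end{cases}
\end{align*}
Note that $R\in L^2(M)$, by \eqref{regmu}. For $\alpha\in(0,1]$, the adjoint system is the weak form of \cite[(4.1)--(4.5)]{CS}:
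\begin{align}
&-(1+2g(\rho))p_t-g'(\rho)\rho_tp-\Delta p=g'(\rho)q+\beta_1(\mu-\hat\mu_Q)\ \text{ in }Q,\qquad p(T)=0,\label{ad1}\\
&-\langle q_t,\eta\rangle_\cV+\int(Dq\cdot D\eta+\kappa q\eta)\dd m=\int R\eta\dd m\quad\forall\,\eta\in\cV,\qquad q(T)=q_T.\label{ad2}
\end{align}
Only $q_T\in\HH$ is needed here, so no compatibility condition arises. For $\Phi\in C^2(\mathbb R)$ with $\Phi''$ bounded and $\Phi(0)=\Phi'(0)=0$, and for Lipschitz $\eta$, we put
\[
\cA_\Phi(q,R;\eta):=\int\Big(\Phi(q)\eta_t+\Phi'(q)Dq\cdot D\eta+\Phi''(q)|Dq|^2\eta-\Phi'(q)R\eta\Big)\dd M .
\]
We call such a $\Phi$ an \emph{entropy} if it is convex. An example is $\Phi_\varepsilon(s):=\sqrt{\varepsilon^2+s^2}-\varepsilon$.

\begin{proposition}\label{P1}
For $\alpha\in(0,1]$ and $u\in\cX$, the system \eqref{ad1}, \eqref{ad2} has a unique solution with $p\in\cY$ and $q\in\cZ\cap H^1(0,T;\cV^*)$. We have
\begin{equation}\label{grad}
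J_\alpha'(u)k=\int_\Sigma(q+\beta_6u)k\qquad\forall\,k\in\cX .
\end{equation}
Uniformly in $\alpha$ and in $u$ from bounded subsets of $\cX$,
\begin{equation}\label{bound}
\|p\|_\cY+\|q\|_\cZ+\|R\|_{L^2(0,T;L^{3/2}(m))}+\int\kappa(|q|+q^2)\dd M\le C .
\end{equation}
For every entropy $\Phi$ and every Lipschitz $\eta\ge0$,
\begin{equation}\label{ent}
\cA_\Phi(q,R;\eta)+\int\kappa q\Phi'(q)\eta\dd M\le\int\Phi(q_T)\eta(T)\dd m .
\end{equation}
\end{proposition}

\begin{proof}
Consider first \eqref{ad1} with an arbitrary right-hand side $F\in L^2(Q)$. Add $p$ to both sides, test by $-p_t$, and use $\|\rho_tp\|_H\le C\|\rho_t\|_V\|p\|_V$. Gronwall's lemma and elliptic regularity give
\begin{equation}\label{pest}
\|p\|_{H^1(t,T;H)\cap L^\infty(t,T;V)\cap L^2(t,T;W)}\le C\|F\|_{L^2(t,T;H)}\qquad\text{for }0\le t<T.
\end{equation}
A Galerkin scheme then yields a unique solution in $\cY$. The constant depends on the state only through $\|\rho_t\|_{L^2(0,T;V)}$, and \eqref{pest} holds for the states of \eqref{s1}--\eqref{s5} as well.

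Since $\|\mu_tp\|_{L^{3/2}(\Omega)}\le C\|\mu_t\|_H\|p\|_V$, the terms of $R$ that contain $p$ are bounded in $L^2(t,T;L^{3/2}(m))\subset L^2(t,T;\cV^*)$ by a multiple of the left-hand side of \eqref{pest}. Given $\tilde q\in C^0([0,T];\HH)$, solve \eqref{ad1} with $\tilde q$ in place of $q$. Then solve \eqref{ad2}, which is a standard linear problem because $\kappa$ is bounded. Testing by $q$ and using $\kappa\ge0$ and Gronwall's lemma, we get
\[
\|q(t)\|_\HH^2+\int_t^T\!\!\int(|Dq|^2+\kappa q^2)\dd m\dd s\le C+C\int_t^T\|\tilde q\|_\HH^2\dd s .
\]
For differences, the same estimate holds without the first constant. So an iterate of $\tilde q\mapsto q$ is a contraction, and there is a unique solution. Gronwall's lemma gives \eqref{bound}, except for the term $\kappa|q|$.

Testing \eqref{ad2} by $\Phi'(q)\eta$ and dropping the nonnegative term at $t=0$ gives \eqref{ent}. With $\eta=1$, $\Phi=\Phi_\varepsilon$ and $\varepsilon\searrow0$, we find $\int\kappa|q|\dd M\le\|R\|_{L^1(M)}+\|q_T\|_{L^1(m)}$. This completes \eqref{bound}.

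Finally, test \eqref{lin1} by $p$, integrate by parts and use \eqref{ad1}. Also, test \eqref{lin2} by $q$ and \eqref{ad2} by $\dot\rho$. The results are
\begin{align*}
\int_Q\dot\mu\big(g'(\rho)q+\beta_1(\mu-\hat\mu_Q)\big)&=\int_Qg'(\rho)(\mu p_t-\mu_tp)\dot\rho,\\
\int_Qg'(\rho)\dot\mu q+\int_\Sigma kq&=\int(R+cq)\dot\rho\dd M+\int q_T\dot\rho(T)\dd m .
\end{align*}
Subtracting these identities and using the chain rule gives \eqref{grad}.
\end{proof}

\begin{definition}\label{def}
Let $\bar u\in\cX$ have the state $(\bar\mu,\bar\rho,\bar\xi)$, and form $R,q_T,\cC,\cD,\cF$ with this state. An \emph{adjoint triple} for $\bar u$ consists of $p\in\cY$, $q\in\cZ$ and a finite signed Radon measure $\lambda$ on $\oQ$ with the following properties.
\begin{itemize}
\item[(a)] Equation \eqref{ad1} holds, and for every Lipschitz $\eta$ on $\oQ$ with $\eta(0)=0$,
\begin{equation}\label{lim}
\int(q\eta_t+Dq\cdot D\eta-R\eta)\dd M+\int\eta\dd\lambda=\int q_T\eta(T)\dd m .
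\end{equation}
\item[(b)] The support of $\lambda$ is contained in $\cC$, and $\bar\xi q=0$ holds $M$-almost everywhere.
\item[(c)] For every entropy $\Phi$ and every Lipschitz $\eta\ge0$, we have $\cA_\Phi(q,R;\eta)\le\int\Phi(q_T)\eta(T)\dd m$.
\end{itemize}
\end{definition}

Condition (c) is a weak form of the sign condition $\Phi'(q)\lambda\ge0$. Taking $\Phi=\Phi_\varepsilon$ and letting $\varepsilon\searrow0$, we obtain Kato's inequality
\begin{equation}\label{kato}
\int\big(|q|\eta_t+D|q|\cdot D\eta-|R|\eta\big)\dd M\le\int|q_T|\eta(T)\dd m\qquad\text{for Lipschitz }\eta\ge0 .
\end{equation}

\begin{proposition}\label{P2}
Let $\alpha_n\searrow0$ and $u_n\to\bar u$ weakly-star in $\cX$. Let $(p^n,q^n)$ be the solutions from Proposition \ref{P1}, and put $\lambda^n:=\kappa^nq^nM$. Then there is an adjoint triple $(p,q,\lambda)$ for $\bar u$ such that, along a subsequence,
\begin{equation}\label{conv}
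\begin{aligned}
&p^n\to p\ \text{ weakly in }H^1(0,T;H)\cap L^2(0,T;W)\text{ and strongly in }C^0([0,T];H),\\
&q^n\to q\ \text{ weakly-star in }\cZ\text{ and strongly in }L^2(M),\\
&\lambda^n\to\lambda\ \text{ weakly-star in }C^0(\oQ)^* .
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
Since $H^2(\Omega)\subset\cV\cap C^0(\oO)$, it follows from \eqref{ad2} and \eqref{bound} that $q^n_t$ is bounded in $L^1(0,T;H^2(\Omega)^*)$. Thus \eqref{bound} and \cite[Sect.~8, Cor.~4]{Si} give \eqref{conv} for a subsequence. By interpolation, $q^n\to q$ in $L^2(0,T;L^3(m))$.

By Theorem \ref{T22}(b), each product in $R^n$ and in \eqref{ad1} has at most one factor that converges only weakly. So we may pass to the limit in \eqref{ad1}, and $R^n\to R$ weakly in $L^2(0,T;L^{3/2}(m))$. Moreover, $q_T^n\to q_T$ in $\HH$. Integrating \eqref{ad2} by parts in time and letting $n\to\infty$ gives (a).

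Since $\rho^n\to\bar\rho$ uniformly, $\kappa^n\to0$ uniformly on compact subsets of $\oQ\setminus\cC$. Hence $\lambda$ is supported in $\cC$. Next, $(h')^2\le Ch''$ on $(-1,1)$, so
\[
\int|\xi^nq^n|^2\dd M\le C\varphi(\alpha_n)\int\kappa^n|q^n|^2\dd M\to0 .
\]
As $\xi^nq^n\to\bar\xi q$ weakly in $L^1(M)$, we obtain (b).

To prove (c), drop the nonnegative term containing $\kappa^n$ in \eqref{ent}. We have $\Phi(q^n)\to\Phi(q)$ in $L^1(M)$ and $\Phi'(q^n)\to\Phi'(q)$ in $L^2(0,T;L^3(m))$. Also, $(\Phi''(q^n)\eta)^{1/2}Dq^n$ converges weakly in $L^2(M)$ to $(\Phi''(q)\eta)^{1/2}Dq$. Weak lower semicontinuity now gives (c).
\end{proof}

Let $\bar u$ be a local minimizer of $({\cal P}_0)$ in the norm of $\cX$. That is, for some $\delta\in(0,\infty]$ it minimizes $J_0$ over
\[
{\cal U}_\delta:=\{u\in\uad:\ \|u-\bar u\|_\cX\le\delta\}.
\]
The \emph{adapted problem} $(\widetilde{\cal P}_\alpha)$ is to minimize $J_\alpha(u)+\frac12\|u-\bar u\|_{L^2(\Sigma)}^2$ over ${\cal U}_\delta$. It has a solution, because ${\cal U}_\delta$ is weakly-star sequentially compact. For $\delta=\infty$, it is the adapted problem of \cite{CS}.

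\begin{theorem}\label{T4}
Assume {\rm(A1)--(A4)}, and let $\bar u$ be a local minimizer of $({\cal P}_0)$. Then there is an adjoint triple $(p,q,\lambda)$ for $\bar u$ such that
\begin{equation}\label{VI}
\int_\Sigma(q+\beta_6\bar u)(u-\bar u)\ge0\qquad\forall\,u\in\uad .
\end{equation}
More precisely, let $\alpha_n\searrow0$, and let $u_n$ solve $(\widetilde{\cal P}_{\alpha_n})$. Then $u_n\to\bar u$ in $L^2(\Sigma)$, and every subsequence of the associated adjoint variables has a further subsequence that converges to such a triple in the sense of \eqref{conv}.

Moreover, every adjoint triple, for any $\bar u\in\cX$, has the following properties.
\begin{itemize}
\item[\rm(i)] We have $q=0$ a.e.\ in $\{z\in Q:|\bar\rho(z)|=1\}$, and a.e.\ on $\{z\in\Sigma:\bar\xi_\Gamma(z)\ne0\}$.
\item[\rm(ii)] The restriction of $\lambda$ to $Q$ has the Lebesgue decomposition
\[
\chi_\cC\Big(g'(\bar\rho)(\bar\mu p_t-\bar\mu_tp)+\beta_2(\bar\rho-\hat\rho_Q)\Big)\dd x\dd t+\lambda_s .
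\]
The singular part $\lambda_s$ is carried by the null set $\cF\setminus\cD$, on which $\bar\rho\,(\bar\mu g'(\bar\rho)-\pi(\bar\rho))>0$. In particular, $|\lambda|(\cD)=0$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that a subsequence of $\{u_n\}$ converges weakly-star to $u\in{\cal U}_\delta$. Along it, Theorem \ref{T22}(b) and the optimality of $u_n$ and $\bar u$ give
\[
J_0(u)+\tfrac12\limsup\|u_n-\bar u\|_{L^2(\Sigma)}^2\le\lim J_{\alpha_n}(\bar u)=J_0(\bar u)\le J_0(u).
\]
Hence the whole sequence converges to $\bar u$, strongly in $L^2(\Sigma)$ and weakly-star in $\cX$. By \eqref{grad},
\[
\int_\Sigma(q^n+\beta_6u_n+u_n-\bar u)(u-u_n)\ge0\qquad\forall\,u\in{\cal U}_\delta .
\]
Proposition \ref{P2} allows us to pass to the limit. This gives \eqref{VI} for $u\in{\cal U}_\delta$, and then for all $u\in\uad$ by convexity.

Property (i) follows from $\bar\xi q=0$ and Theorem \ref{T3}(ii). In the interior of $\cC\cap Q$ we thus have $q=0$, and \eqref{lim} reduces to $\lambda=R\dd x\dd t$ there. Outside $\cC$, the measure vanishes. As $\cF$ is a null set by Theorem \ref{T3}(iii), we obtain the decomposition in (ii), with $\lambda_s$ carried by $\cF$.

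It remains to show that $|\lambda|(\cD)=0$. Let $K\subset\cD$ be compact and $\varepsilon>0$. By Theorem \ref{T3}(i), $\Hp^{15/7}(K)=0$. So $K$ is covered by finitely many cylinders $U_{r_i}(z_i)$ with $z_i\in K$ and $\sum r_i^{15/7}<\varepsilon$. Choose cutoffs $0\le\eta_i\le1$ that equal $1$ on $U_{r_i}(z_i)$, vanish outside $U_{2r_i}(z_i)$, and satisfy $|\partial_t\eta_i|+|\nabla\eta_i|^2\le Cr_i^{-2}$. For small $\varepsilon$, the function $\eta:=\max_i\eta_i$ has compact support in $Q$, and
\[
\int_Q\big(|\eta_t|^{10/7}+|\nabla\eta|^2+\eta^2\big)\le C\sum r_i^{15/7}\le C\varepsilon .
\]
As $\varepsilon\searrow0$, $\eta$ converges pointwise and boundedly to $\chi_K$. Since $\cZ\subset L^{10/3}(Q)$, equation \eqref{lim} gives $\lambda(K)=0$. Inner regularity finishes the proof.
\end{proof}

\begin{remark}
Theorem \ref{T4} contains \cite[Thm.~4.2]{CS}. Indeed, all terms of \eqref{lim} other than $\int\eta\dd\lambda$ are continuous on
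\[
\{\eta\in H^1(0,T;\cV^*)\cap L^2(0,T;\cV):\ \eta(0)=0\},
\]
which includes the test space ${\cal W}_0$ of \cite{CS}. The limit passage in Proposition \ref{P2} applies to these terms for such $\eta$. So $\lambda^n$ also converges weakly in ${\cal W}_0^*$, and its limit satisfies the adjoint equation of \cite{CS}.
\end{remark}

\section{Uniqueness of the adjoint variables}

Fix $\bar u\in\cX$, and let
\[
Z:=(\cC\cap Q)\cup\{z\in\Sigma:\ \bar\xi_\Gamma(z)\ne0\}.
\]
By Theorem \ref{T4}(i), $q=0$ a.e.\ on $Z$ for every adjoint triple. We call $z\in\oO\times(0,T)$ \emph{thick} if
\[
\liminf_{r\searrow0}\frac{M(Z\cap U_r^+(z))}{M(U_r^+(z))}>0 .
\]
The thick points form a Borel set $\cT\subset\cC$. By Lebesgue's density theorem in $Q$ and on $\Sigma$, we have $M(\cT\setminus Z)=0$. The \emph{thin part} of the contact set is
\[
\cN:=\{z\in\cC:\ t<T\}\setminus\cT .
\]
Interior points of $\cC\cap Q$ are thick, so $\cN\cap Q\subset\cF$. A point of $\cF$ is thick, for instance, if near it $\cC$ lies on one side of a spatial graph that is Lipschitz for the parabolic metric. Finally, we call a Borel set $S\subset\oO\times(0,T)$ \emph{negligible} if
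\[
\Hp^3(S\cap Q)=0\quad\text{and}\quad\Hp^2(S\cap\Sigma)=0 .
\]

\begin{theorem}\label{T5}
Assume {\rm(A1)}, {\rm(A2)} and {\rm(A4)}. Let $(p_i,q_i,\lambda_i)$, $i=1,2$, be adjoint triples for $\bar u\in\cX$, and let $S$ be negligible, possibly empty. If $\lambda_1$ and $\lambda_2$ have the same restriction to $(\cN\setminus S)\cup(\oO\times\{T\})$, then the two triples coincide.
\end{theorem}

\begin{proof}
Let $p,q,\lambda,R$ denote the differences of the corresponding quantities, and put $y:=|q_1|+|q_2|$ and $F:=|R_1|+|R_2|$. The measure $\lambda$ is carried by $\cT\cup S$. Let $\cT_j$ be the set of points of $\cT$ at which the above density ratio is at least $4/j^2$ for all $r<1/j$. Then $\cT=\bigcup_j\cT_j$.

\smallskip\noindent{\sc Step 1: a Poincar\'e inequality.} Let $K$ be a compact subset of $\cT_j\cap Q$ or of $\cT_j\cap\Sigma$. We claim that, for $z_0=(x_0,t_0)\in K$ and $r$ small, uniformly on $K$,
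\begin{equation}\label{poin}
\frac1{r^2}\int_{U_r(z_0)}y^2\dd M\le C\int_{U_{jr}(z_0)}\big(|Dy|^2+r^2F^2\big)\dd M=:C\,e .
\end{equation}
Here and below, $C$ may depend on $j$. Put $\ell:=jr$ and $B:=\oO\cap B_\ell(x_0)$. Choose a Lipschitz weight $\phi\ge0$ supported in $B$, with $\int\phi\dd m=1$ and $\phi+\ell|D\phi|\le C/m(B)$, and let $\bar y(t):=\int y(t)\phi\dd m$. Then
\begin{equation}\label{poin0}
\int_B|y(t)-\bar y(t)|^2\dd m\le C\ell^2\int_B|Dy(t)|^2\dd m .
\end{equation}
For $x_0\in\Omega$ this is the usual Poincar\'e inequality. For $x_0\in\Gamma$, it follows from the Poincar\'e inequalities on $B\cap\Gamma$ and on $B\cap\Omega$, both taken with the mean value over $B\cap\Gamma$.

Let $I$ be the set of times $s\in(t_0+r^2,t_0+\ell^2)$ at which $Z$ occupies at least the fraction $j^{-2}$ of $m(B)$. By the definition of $\cT_j$, we have $|I|\ge2r^2$. Since $y=0$ on $Z$, \eqref{poin0} gives
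\[
m(B)\,\bar y(s)^2\le C\ell^2\int_B|Dy(s)|^2\dd m\qquad\text{for a.e.\ }s\in I .
\]
Next, add \eqref{kato} for $q_1$ and $q_2$, and take for $\eta$ the product of $\phi$ with a function of time. For a.e.\ $t$ and $s$ with $t_0-\ell^2<t<s<t_0+\ell^2$, this yields
\[
\bar y(t)\le\bar y(s)+\frac C{m(B)}\int_{U_\ell(z_0)}\big(\ell^{-1}|Dy|+F\big)\dd M .
\]
Squaring and averaging over $s\in I$, we get $m(B)\,\bar y(t)^2\le Ce$ for a.e.\ $t$ with $|t-t_0|<r^2$. Together with \eqref{poin0}, this proves \eqref{poin}.

\smallskip\noindent{\sc Step 2: cutoff functions.} Let $K$ be a finite union of compact sets, each contained in one of the sets $\cT_j\cap Q$, $\cT_j\cap\Sigma$, $S\cap Q$, $S\cap\Sigma$. We claim that there are Lipschitz functions $0\le\eta_n\le1$, equal to $1$ on $K$, with
\begin{equation}\label{cut}
\int\min\{y,1\}^2\big(\eta_n+|\partial_t\eta_n|+|D\eta_n|^2\big)\dd M\to0 .
\end{equation}
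Taking maxima, we may treat each piece separately. In each case, we cover the piece by finitely many cylinders $U_{r_i}(z_i)$ centered in it, and take the maximum of the associated cutoffs, as in the proof of Theorem \ref{T4}.

If $K\subset S\cap Q$, the integral in \eqref{cut} is at most $C\sum r_i^3$. If $K\subset S\cap\Sigma$, it is at most $C\sum r_i^2$. These sums can be made arbitrarily small.

In the other two cases, let $r_i=r$, and let the $z_i$ form a maximal $r$-separated subset of $K$. The cylinders $U_{2jr}(z_i)$ have bounded overlap. By \eqref{poin}, the integral in \eqref{cut} is at most
\[
C\int_{\{{\rm dist}(\cdot,K)<2jr\}}\big(|Dy|^2+r^2F^2\big)\dd M ,
\]
which tends to $C\int_K|Dy|^2\dd M$ as $r\searrow0$. This limit is zero, because $y=0$, and hence $Dy=0$, a.e.\ on $\cT$.

\smallskip\noindent{\sc Step 3: the energy inequality.} We use bounded renormalizations, as is customary for parabolic equations with measure data (cf.\ \cite{DPP}). Extend $q$, $R$ and $\lambda$ by zero to $t>T$, and let
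\[
\Phi(s):=k^2(1-\cos(s/k)),\qquad k\ge1 .
\]
We claim that, for every Lipschitz $\vartheta\ge0$ with compact support in $\oO\times(0,\infty)$,
\begin{equation}\label{ren}
\cA_\Phi(q,R;\vartheta)\le k\int\vartheta\dd|\lambda| .
\end{equation}
Let $\varrho_\varepsilon\ge0$ be a mollifier in time, and let $q_\varepsilon$ and $R_\varepsilon$ be the mollified functions. The final data cancel in the difference of the equations \eqref{lim}. Hence, for $t>\varepsilon$ and Lipschitz $\phi$ on $\oO$,
\[
\int\big(-\partial_tq_\varepsilon\,\phi+Dq_\varepsilon\cdot D\phi-R_\varepsilon\phi\big)(t)\dd m=-\int\varrho_\varepsilon(t-s)\phi(x)\dd\lambda(x,s).
\]
Take $\phi=\Phi'(\phi_n)\vartheta(t)$, where the $\phi_n$ are smooth and converge to $q_\varepsilon(t)$ in $\cV$. Since $|\Phi'|\le k$, the right-hand side is at most $k\int\varrho_\varepsilon(t-s)\vartheta(x,t)\dd|\lambda|(x,s)$. Let $n\to\infty$, integrate in $t$, and let $\varepsilon\searrow0$. This gives \eqref{ren}.

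Now let $\vartheta=\theta(t)(1-\eta_n)$, where $0\le\theta\le1$ is Lipschitz with compact support in $(0,\infty)$. We have
\[
|\Phi(q)|+|\Phi'(q)|^2\le C_k\min\{y,1\}^2,
\]
and $q$ and $Dq$ vanish a.e.\ on $\{y=0\}$. By \eqref{cut}, $\eta_n\to0$ in measure on $\{y>0\}$. Using \eqref{cut} and dominated convergence, we find that all terms of $\cA_\Phi(q,R;\vartheta)$ containing $\eta_n$ tend to zero. Hence
\[
\cA_\Phi(q,R;\theta)\le k\,|\lambda|(\oQ\setminus K).
\]
By inner regularity, we can choose $K$ so that the right-hand side is arbitrarily small. Thus $\cA_\Phi(q,R;\theta)\le0$. Since $\Phi(s)\le s^2/2$, $|\Phi'(s)|\le|s|$ and $|\Phi''|\le1$, we may let $k\to\infty$, and we conclude that
\[
\tfrac12\|q(t)\|_\HH^2\le\int_t^T\!\!\int qR\dd m\dd s\qquad\text{for a.e.\ }t\in(0,T).
\]
By \eqref{pest} and the regularity $\bar\mu_t\in L^2(0,T;L^6(\Omega))$, we have $\|R\|_{L^2(t,T;\HH)}\le C\|q\|_{L^2(t,T;\HH)}$. Gronwall's lemma gives $q=0$. Then $p=0$ by \eqref{pest}, and $\lambda=0$ by \eqref{lim}.
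\end{proof}

Put $\cC_t:=\{x\in\oO:(x,t)\in\cC\}$, and consider the following geometric hypothesis.
\begin{itemize}
\item[(G)] The set $\cN$ is negligible. In addition, either $\beta_4=\beta_5=0$, or $m(\cC_T\setminus\cC_t)\to0$ as $t\nearrow T$.
\end{itemize}

\begin{corollary}\label{C5}
Assume {\rm(A1)}, {\rm(A2)} and {\rm(A4)}, and let the state of $\bar u\in\cX$ satisfy {\rm(G)}. Then $\bar u$ has exactly one adjoint triple $(p,q,\lambda)$. The convergence \eqref{conv} holds for the whole sequence, in Proposition \ref{P2} and hence in Theorem \ref{T4}. Moreover,
\begin{equation}\label{diff}
J_0(u)-J_0(u')=\int_\Sigma(q+\beta_6\bar u)(u-u')+o\big(\|u-u'\|_{L^2(\Sigma)}\big)
\end{equation}
as $u,u'\to\bar u$ in $L^2(\Sigma)$ within a bounded subset of $\cX$.
\end{corollary}

\begin{proof}
A triple exists by Proposition \ref{P2}. For any triple, test \eqref{lim} by $\phi(x)(1-(T-t)/\varepsilon)_+$ with $\phi$ Lipschitz. The averages $\varepsilon^{-1}\int_{T-\varepsilon}^Tq\dd t$ are bounded in $\HH$. So they converge weakly to some $q^-\in\HH$ as $\varepsilon\searrow0$, and the restriction of $\lambda$ to $\{t=T\}$ is $(q_T-q^-)m$. By Definition \ref{def}(b), this measure is carried by $\cC_T$.

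If $\beta_4=\beta_5=0$, then \eqref{kato}, with the same test function and $\phi=1$, gives $q^-=0$. In the other case of (G), note that $M(\cN)=0$, so that $q=0$ a.e.\ on $\cC$. Hence, for a.e.\ $t$,
\[
\int_{\cC_T}|q(t)|\dd m\le C\,m(\cC_T\setminus\cC_t)^{1/2},
\]
and therefore $q^-=0$ on $\cC_T$. In both cases, the restriction of $\lambda$ to $\{t=T\}$ equals $\chi_{\cC_T}q_T\,m$, which does not depend on the triple. Theorem \ref{T5} with $S=\cN$ now gives uniqueness, and the convergence of the whole sequence follows.

Fix a ball in $\cX$ containing $\bar u$, and let $\varepsilon>0$. By what we have just shown, there is $\delta>0$ such that the solution $q^{\alpha,u}$ of \eqref{ad1}, \eqref{ad2} satisfies
\[
\|q^{\alpha,u}+\beta_6u-q-\beta_6\bar u\|_{L^2(\Sigma)}\le\varepsilon
\]
whenever $\alpha<\delta$ and $u$ lies in the ball with $\|u-\bar u\|_{L^2(\Sigma)}<\delta$. For two such controls $u$ and $u'$, integrate \eqref{grad} along the segment joining them, and let $\alpha\searrow0$. The remainder in \eqref{diff} is then at most $\varepsilon\|u-u'\|_{L^2(\Sigma)}$.
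\end{proof}

\begin{remark}
Some hypothesis is needed for the uniqueness of adjoint triples. Take $g=0$, $\pi=\pi_\Gamma=-1$, $\mu_0=\rho_0=0$, $T=1$ and $\bar u=0$. Let $\beta_4=\beta_5=1$, and let all other weights and all targets vanish. Then $\bar\rho=t$ and $\cC=\oO\times\{1\}$. For every $\theta\in[0,1]$,
\[
p=0,\qquad q=\theta,\qquad\lambda=(1-\theta)\,m\otimes\delta_{t=1}
\]
is an adjoint triple. So the condition at the final time in (G) cannot be dropped. We also do not assert that $\cN$ is always negligible: Theorem \ref{T3} does not exclude that a pure phase persists on a surface of zero thickness.
\end{remark}

\end{document}
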